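# How Conservative Is Young's Inequality? Nearly Optimal LMI Inner Approximations of Bilinear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential methods for bilinear matrix inequalities (BMIs) commonly convexify the constraints by the matrix Young inequality. This paper bounds the resulting loss when both the scaling matrix and the factorization of the quadratic term may be chosen freely. Consider $m$ bilinear or quadratic matrix inequalities of size $p$ in $n$ variables, with a bounded feasible set and a strictly feasible point $z_0$. We give an algorithm that solves polynomially many semidefinite programs and returns a linear matrix inequality (LMI) of Young type. Its volume radius is within a factor $O(\beta p^{1/4}\sqrt{\log(2mp)})$ of that of every convex feasible set that contains $z_0$ and on which the slack is at most $\beta$ times the slack at $z_0$. The factor is independent of $n$, the exponent $1/4$ is optimal, and the restriction on the slack cannot be dropped unless P = NP. We also consider a solution satisfying nondegeneracy, strict complementarity and second-order sufficiency. There, the best Young majorant attains the worst-case progress per iteration of every fixed convex majorant, up to a factor $2\sqrt{3r}$, where $r$ is the largest rank of a multiplier. The order $\sqrt r$ is optimal.

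*Key words:* Bilinear matrix inequality; inner approximation; Young's inequality; conservatism.

## 1 Introduction

This paper concerns convex inner approximations of sets defined by bilinear matrix inequalities (BMIs). Such approximations are the basic step of many local methods for static output feedback and other structured design problems. Their size limits the progress that one step can make.

In [2], the BMI was replaced by its linearization. In [3], it was written as a difference of convex (DC) mappings and only the concave part was linearized, so that every iterate is feasible. General convex majorants were considered in [4], following the framework of [5]. Lee and Hu [1] used the matrix Young inequality

$$\mathrm{He}\{AB\}\preceq ASA^T+B^TS^{-1}B,\qquad S\succ0, \tag{1}$$

and adjusted $S$ during the iteration. Related bounds were proposed in [6, 7]. Lee and Hu observed that it is hard to say which approximation is better [1, Remark 2], and their comparison was numerical.

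Several neighboring questions have been studied. Undominated DC decompositions were investigated in [8, 9]. Local rates of sequential convex methods with a given convexification are surveyed in [10]. In [11], tightness factors were obtained for LMI approximations of robust constraints, which are already convex. The largest convex subset of a planar polygon was computed in [12]. To our knowledge, no earlier result bounds the loss of (1) against general convex inner approximations of a BMI.

The aim here is to provide such bounds. Throughout, the factorization $AB$ is a design parameter together with $S$, and both factors may depend on all the variables. There are three contributions.

1. Suppose the feasible set is bounded and $z_0$ is strictly feasible. Algorithm 1 computes one Young LMI whose volume radius is within $O(\beta p^{1/4}\sqrt{\log(2mp)})$ of that of every convex feasible set $K\ni z_0$ on which the slack grows by a factor of at most $\beta$ (Theorem 1). No tractable description of $K$ is assumed, and the number of variables does not enter. Without the parameter $\beta$, even an exponentially weak approximation is NP-hard (Proposition 2).
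2. Near a regular solution whose multipliers have rank at most $r$, no fixed convex majorant improves the worst-case progress per iteration of the best Young majorant by more than $2\sqrt{3r}$ (Theorem 2).
3. The orders $p^{1/4}$ and $\sqrt r$ are attained by a bilinear example, even if all DC decompositions into sums of squares are allowed (Proposition 3).

The proof of Theorem 1 has three ingredients. A coupling of Brownian motions replaces a convex body by a covariance matrix, with a loss independent of the dimension. The noncommutative Khintchine inequality converts that matrix into a Young majorant. Finally, a good covariance matrix is found by geodesically convex optimization.

## 2 Preliminaries

We write $\mathbb S^p$ for the symmetric $p\times p$ matrices, $\mathrm{He}\{A\}=A+A^T$, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and $|X|=(X^TX)^{1/2}$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the spectral (or Euclidean), Frobenius and nuclear norms. The volume radius of $K\subset\mathbb R^n$ is $\operatorname{vol}(K)^{1/n}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

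Consider

$$\min_{z\in\mathbb R^n} f(z)\quad\text{s.t.}\quad \mathcal F_j[z]\preceq0,\quad j=1,\dots,m, \tag{2}$$

where $f$ is convex and each $\mathcal F_j:\mathbb R^n\to\mathbb S^p$ is a polynomial of degree at most two. This includes BMIs and LMIs. Smaller blocks are padded with $-I$. The feasible set is $\mathcal D$, and

$$\mathcal F_j[z+d]=\mathcal F_j[z]+D\mathcal F_j[z][d]+\mathcal Q_j[d]$$

with $\mathcal Q_j$ homogeneous quadratic.

**Definition 1** A *majorant* of $\mathcal Q$ is a mapping $\Phi:\mathbb R^n\to\mathbb S^p$, convex in the semidefinite order, with $\Phi[0]=0$ and $\Phi[d]\succeq\mathcal Q[d]$ for all $d$. It is a *Young majorant* if, for some linear mappings $\mathcal A,\mathcal B$ and some $S\succ0$,

$$\mathcal Q[d]=\mathrm{He}\{\mathcal A[d]\mathcal B[d]\},\qquad \Phi[d]=\mathcal A[d]S\mathcal A[d]^T+\mathcal B[d]^TS^{-1}\mathcal B[d].$$

Majorants $\Phi_j$ of the $\mathcal Q_j$ define the convex inner approximation

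$$\mathcal D_\Phi(z)=\{z+d:\ \mathcal F_j[z]+D\mathcal F_j[z][d]+\Phi_j[d]\preceq0\ \ \forall j\}\subseteq\mathcal D .$$

For Young majorants, a Schur complement turns this into an LMI, as in [1].

Regard $X\in\mathbb S^{pn}$ as a $p\times p$ array of $n\times n$ blocks $X_{ab}$, and put

$$X[d]=[d^TX_{ab}d]_{a,b},\qquad X(u,v)=\sum_{a,b}u_av_bX_{ab},\qquad \operatorname{ptr}X=[\operatorname{tr}X_{ab}]_{a,b},$$

$$X^\Gamma=[X_{ab}^T]_{a,b},\qquad X^{(R)}=(I_p\otimes R)^TX(I_p\otimes R).$$

A *Gram matrix* of $\mathcal Q$ is a matrix $T\in\mathbb S^{pn}$ with $T[d]=\mathcal Q[d]$ for all $d$. Exactly one Gram matrix $\Delta$ satisfies $\Delta^\Gamma=\Delta$, and we call it *canonical*. The others are the solutions of $T+T^\Gamma=2\Delta$.

**Lemma 1** *The Young majorants of $\mathcal Q$ are exactly the mappings $M[\cdot]$ with $M\succeq\pm T$ for some Gram matrix $T$ of $\mathcal Q$.*

PROOF. Given $\mathcal A,\mathcal B,S$, write $S^{1/2}\mathcal A[d]^T=A(I\otimes d)$ and $S^{-1/2}\mathcal B[d]=B(I\otimes d)$. Take $T=\mathrm{He}\{A^TB\}$ and $M=A^TA+B^TB$. Conversely, let $U_\pm=(M\pm T)^{1/2}$ and take $S=I$, $A=(U_++U_-)/2$ and $B=(U_+-U_-)/2$. □

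The next lemma is the noncommutative Khintchine inequality of Lust-Piquard and Pisier. We reproduce the proof of Haagerup and Musat [13] to show that four-wise independence suffices.

**Lemma 2** *Let $\varepsilon_1,\dots,\varepsilon_p$ be four-wise independent uniform signs. If $A_a,X_a\in\mathbb S^n$ and $\sum_aX_a^2\preceq I$, then*

$$\sum_a\langle A_a,X_a\rangle\le\sqrt3\;\mathbb E\Big\|\sum_a\varepsilon_aA_a\Big\|_1 .$$

PROOF. Choose $(X_a)$ maximizing the left side, with value $s$, and put $Y=\sum_a\varepsilon_aX_a$. Expanding $Y^4$ and using $\mathrm{He}\{(X_aX_b)^2\}\preceq X_aX_b^2X_a+X_bX_a^2X_b$ gives $\mathbb EY^4\preceq3I$.

Clip the eigenvalues of $Y$ to $[-\sqrt3/2,\sqrt3/2]$, and call the result $Y'$. Then $(Y-Y')^2\preceq Y^4/12$. By Bessel's inequality, the matrices $X_a'=\mathbb E\,\varepsilon_a(Y-Y')$ satisfy $\sum_aX_a'^2\preceq I/4$. Hence

$$s=\mathbb E\Big\langle\sum_a\varepsilon_aA_a,Y'\Big\rangle+\sum_a\langle A_a,X_a'\rangle\le\frac{\sqrt3}{2}\,\mathbb E\Big\|\sum_a\varepsilon_aA_a\Big\|_1+\frac s2 .\qquad\square$$

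**Lemma 3** *Let $Y,Y'\in\mathbb S^n$.*

1. *If $0\ne\Theta\in\mathbb S^n$ and $G=|\Theta|/\|\Theta\|_1$, then $\|e^{Y/2}\Theta e^{Y'/2}\|_1\ge\|\Theta\|_1e^{\langle G,Y+Y'\rangle/2}$.*
2. *Let $0\ne X\in\mathbb S^{pn}$, and let $\xi=(\xi_a)$ be a unit eigenvector for an eigenvalue of modulus $\|X\|$. If $G=\sum_a\xi_a\xi_a^T$, then $\|X^{(e^{Y/2})}\|\ge\|X\|e^{\langle G,Y\rangle}$.*

PROOF. For complex $t$, the norm $\|e^{tY/2}\Theta e^{tY'/2}\|_1$ depends only on $\operatorname{Re}t$. By the three-lines theorem, its logarithm is convex on the real axis. Near $t=0$ this logarithm dominates $\log\operatorname{tr}(\operatorname{sign}(\Theta)e^{tY/2}\Theta e^{tY'/2})$, with equality at $0$. The derivative of the latter at $0$ is $\langle G,Y+Y'\rangle/2$, which is therefore a subgradient. Evaluation at $t=1$ proves (1).

For (2), argue in the same way with the lower bound $\log|\xi^TX^{(e^{tY/2})}\xi|$. □

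We give the positive definite cone its affine-invariant metric. The geodesics from $RR^T$ are $Re^{tY}R^T$, with speed $\|Y\|_F$. The cone is complete and simply connected, and its sectional curvatures lie in $[-1,0]$.

## 3 A method for choosing the Young majorant

The following assumption applies in Sections 3 and 4.

**Assumption 1** *A point $z_0$ with $\mathcal F_j[z_0]\prec0$ for all $j$ is given, and $\mathcal D$ lies in the ball of known radius $r_0$ about $z_0$.*

After a translation and constant congruences, $z_0=0$ and

$$\mathcal F_j[d]=-I+\mathcal L_j[d]+\mathcal Q_j[d]$$

with $\mathcal L_j$ linear. Let $\Delta_j$ and $N_j$ be the canonical Gram matrices of $\mathcal Q_j[d]$ and $\mathcal L_j[d]^2$.

For a canonical Gram matrix $\Delta$, consider the semidefinite program (SDP)

$$y(\Delta)=\min\big\{\max(\|M\|,\|\operatorname{ptr}M\|):\ M\succeq\pm T,\ T+T^\Gamma=2\Delta\big\}. \tag{3}$$

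It is strictly feasible and has compact sublevel sets. By duality,

$$y(\Delta)=\max\big\{\langle\Delta,X\rangle:\ X=X^\Gamma,\ \pm X\preceq\Lambda_0\otimes I+\tau,\ \Lambda_0,\tau\succeq0,\ \operatorname{tr}\Lambda_0+\operatorname{tr}\tau=1\big\}. \tag{4}$$

The next lemma bounds the size of a Young majorant in terms of the scalar forms $v^T\mathcal Q[\cdot]v$.

**Lemma 4** *Let $\Delta$ be the canonical Gram matrix of $\mathcal Q$.*

1. *If $\|\Delta(v,v)\|_1\le v^TWv$ for all $v\in\mathbb R^p$, then $\mathcal Q$ has a Gram matrix with $\|T\|_1\le\sqrt{3p}\,\operatorname{tr}W$.*
2. *From an optimal solution of (4), one can list a set $V$ of $O(p^3)$ unit vectors such that*

$$y(\Delta)\le4\|\Delta\|+24\sqrt p\,\max_{v\in V}\|\Delta(v,v)\|_1 .$$

PROOF. (1) By duality, $\min_T\|T\|_1=\langle\Delta,X\rangle$ for some $X=X^\Gamma$ with $\|X\|\le1$. In particular, $\sum_aX_{ab}^2\preceq I$ for each $b$. Polarization and rescaling give $\|\Delta(u,v)\|_1^2\le(u^TWu)(v^TWv)$. Applying Lemma 2 to each block column, we get

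$$\langle\Delta,X\rangle\le\sqrt3\sum_b\mathbb E\|\Delta(\varepsilon,e_b)\|_1\le\sqrt{3\operatorname{tr}W}\sum_b\sqrt{W_{bb}}\le\sqrt{3p}\operatorname{tr}W .$$

(2) We first note that

$$P\succeq0\quad\Longrightarrow\quad\pm P^\Gamma\preceq(\operatorname{ptr}P)\otimes I. \tag{5}$$

It suffices to take $P_{ab}=w_aw_b^T$. With $Z=\sum_aw_a\xi_a^T$, the two quadratic forms at $\xi$ are then $\pm\operatorname{tr}Z^2$ and $\|Z\|_F^2$.

Let $(X,\Lambda_0,\tau)$ solve (4), and put $\Lambda=\Lambda_0+\operatorname{ptr}\tau+I/p$, so that $\operatorname{tr}\Lambda=2$. Rotate $\mathbb R^p$ so that $\Lambda=\operatorname{diag}(\lambda_b)$. Let $\varepsilon$ range over a four-wise independent sample space of size $O(p^2)$ [14], and put $u_\varepsilon=\Lambda^{1/2}\varepsilon/\sqrt2$, a unit vector. Let $V$ consist of the nonzero vectors $u_\varepsilon\pm e_b$, normalized. If $\theta$ denotes the maximum in the statement, polarization gives $\|\Delta(u_\varepsilon,e_b)\|_1\le\theta$.

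Put $E=\Lambda^{1/2}\otimes I$, $U=E^{-1}XE^{-1}$ and $\tau'=E^{-1}\tau E^{-1}$. Then $\operatorname{ptr}\tau'\preceq I$, so $\operatorname{tr}\tau'\le p$. Moreover,

$$U=(I+\tau')^{1/2}U_0(I+\tau')^{1/2}\quad\text{with }\|U_0\|\le1 .$$

Let $\Pi$ be the spectral projection of $\tau'$ for the eigenvalues above $1$. Split $U$ into

$$U_1=\Pi^\perp U\Pi^\perp,\qquad U_2=\mathrm{He}\{\Pi U\Pi^\perp\},\qquad U_3=\Pi U\Pi .$$

These satisfy

$$\|U_1\|\le2,\qquad \|U_2\|_F^2\le4\operatorname{tr}(\Pi(I+\tau'))\le8p,\qquad \pm U_3\preceq2\tau' .$$

Applying (5) to $2\tau'\pm U_3$ gives $\|U_3^\Gamma\|\le2$.

The matrix $U'=U-U_3-U_3^\Gamma=U_1-U_3^\Gamma+U_2$ has symmetric blocks. Its $b$th block column has norm at most $4+s_b$, where $\sum_bs_b^2\le8p$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$\langle\Delta,EU'E\rangle=\sum_b\sqrt{\lambda_b}\sum_a\langle\sqrt{\lambda_a}\Delta_{ab},U'_{ab}\rangle\le\sqrt6\,\theta\sum_b\sqrt{\lambda_b}(4+s_b)\le24\sqrt p\,\theta .$$

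The remaining part of $\langle\Delta,X\rangle$ is $2\langle\Delta,EU_3E\rangle$. Since $\pm EU_3E\preceq2\tau$, we have $\|EU_3E\|_1\le2$. This part is therefore at most $4\|\Delta\|$. □

It remains to choose the coordinates $d=Rw$ in which (3) is solved. For invertible $R$, define

$$\mu(R)=\max_j\ \max\Big\{\max_{\|v\|=1}\|\Delta_j^{(R)}(v,v)\|_1,\ \ \|\Delta_j^{(R)}\|,\ \ \|\operatorname{ptr}N_j^{(R)}\|\Big\},$$

and let $\mu^*=\inf\{\mu(R):|\det R|=1\}$. The function $\mu$ depends only on $RR^T$. Since $N_j(v,v)\succeq0$, its third term equals $\max_{\|v\|=1}\|N_j^{(R)}(v,v)\|_1$. The algorithm does not evaluate the first term exactly. It uses the lists from Lemma 4 instead.

**Algorithm 1** Selection of the Young majorants

1. Put $\alpha=\max_j\max(\|\Delta_j\|,\|N_j\|)$, $\ell=1+2n\log(4n\alpha r_0^2)$, $\eta=1/(2\ell)$ and $R_0=I$.
2. For $k=0,\dots,\lceil5\ell^3\rceil$:
   - For each $j$, solve (3) and (4) for $\Delta_j^{(R_k)}$. Store the solution $M_{j,k}$ and form the set $V_j$ of Lemma 4.
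   - Let $\mu_k$ be the largest, over all $j$, of the numbers $\|\Delta_j^{(R_k)}(v,v)\|_1$ for $v\in V_j$, $\|\Delta_j^{(R_k)}\|$, and $\|N_j^{(R_k)}(v_j,v_j)\|_1$. Here $v_j$ is a leading unit eigenvector of $\operatorname{ptr}N_j^{(R_k)}$.
   - Let $G_k$ be the matrix that Lemma 3 associates with this largest number.
   - Set $R_{k+1}=R_k\exp(-\tfrac\eta2(G_k-I/n))$.
3. Choose $k$ with the smallest $\mu_k$. Return $\bar\mu=\mu_k$ and $\Phi_j[d]=M_{j,k}[R_k^{-1}d]$.

**Remark 1** By Lemma 1, the output consists of Young majorants, and each resulting LMI has size $p(2n+1)$. The algorithm solves $O(m\ell^3)$ SDPs of polynomial size. Its other work consists of polynomially many arithmetic operations and spectral decompositions. We treat these operations as exact. The radius and the magnitude of the normalized data enter only through the logarithm in $\ell$. The update is a geodesic subgradient step in the sense of [15], and is motivated by operator scaling [16].

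**Proposition 1** *Algorithm 1 returns $0<\bar\mu\le e\mu^*$.*

PROOF. If $\mu_k=0$, then every $\mathcal Q_j$ and $\mathcal L_j$ vanishes, which contradicts the boundedness of $\mathcal D$.

For a unit vector $w$, we have $\|\mathcal Q_j[Rw]\|\le\mu(R)$ and $\|\mathcal L_j[Rw]\|^2\le\mu(R)$. Thus $Rw/(2\sqrt{\mu(R)})\in\mathcal D$, and $\|R\|^2\le4r_0^2\mu(R)$. Also $\mu(I)\le n\alpha$. Hence $\mu^*$ is attained at some $\rho^*=RR^T$ with $\det\rho^*=1$ and $\|\rho^*\|\le4n\alpha r_0^2$. In particular, $\|\log\rho^*\|_F\le\ell$.

Suppose that $\mu_k>e\mu^*$ for every $k$. Since $\operatorname{tr}G_k=1$, all $R_k$ have determinant one. Write $\rho^*=R_ke^{Y_k}R_k^T$, so that $\operatorname{tr}Y_k=0$, and put $\delta_k=\|Y_k\|_F$. Lemma 3 gives $\mu^*\ge\mu_ke^{\langle G_k,Y_k\rangle}$. Therefore $\langle G_k,Y_k\rangle\le-1$ and $\delta_k\ge1$.

The step has length $h\le\eta$. Its angle $\vartheta$ with the geodesic to $\rho^*$ satisfies $h\delta_k\cos\vartheta\ge\eta$. If $\delta_k\le\ell$, Toponogov's comparison with the hyperbolic plane yields

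$$\begin{aligned}\cosh\delta_{k+1}&\le\cosh h\cosh\delta_k-\sinh h\sinh\delta_k\cos\vartheta\\&\le\Big(1+0.6\eta^2-\frac{0.75\eta}{\ell}\Big)\cosh\delta_k\le\Big(1-\frac1{5\ell^2}\Big)\cosh\delta_k .\end{aligned}$$

By induction, this holds at every step. After $\lceil5\ell^3\rceil$ steps it gives $\cosh\delta_k\le e^{-\ell}\cosh\ell<1$, a contradiction. □

## 4 Conservatism analysis

We now compare $\mu^*$ with an arbitrary convex set. The following lemma makes the comparison independent of $n$. Its point is that one matrix $R$ works for all quadratic forms at once.

**Lemma 5** *Let $K=-K\subset\mathbb R^n$ be compact and convex, with nonempty interior. There is a matrix $R$ such that*

$$|\det R|\ge\frac{\operatorname{vol}K}{(2\pi e)^{n/2}},\qquad \|R^T\Theta R\|_1\le\max_{u,v\in K}u^T\Theta v\quad\forall\,\Theta\in\mathbb S^n .$$

PROOF. Let $g$ be a standard Gaussian vector, with density $\gamma$. By the Brenier–McCann theorem, there is a convex function $\varphi$ such that $\psi=\nabla\varphi$ maps the law of $g$ to the uniform law on $K$. Its pointwise Hessian satisfies $\det\nabla^2\varphi=\gamma\operatorname{vol}K$ almost everywhere [17]. Thus

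$$\mathbb E\log\det\nabla^2\varphi(g)=\log\operatorname{vol}K-\tfrac n2\log(2\pi e)=:h .$$

For $0\le t<1$, let $J_t(x)$ be the Jacobian of $x\mapsto\mathbb E\psi(x+\sqrt{1-t}\,g)$. It is symmetric and smooth in $(t,x)$. The distributional Hessian of a convex function dominates its pointwise Hessian, so

$$J_t(x)\succeq\mathbb E\nabla^2\varphi(x+\sqrt{1-t}\,g)\succ0 .$$

Let $B$ be a standard Brownian motion. Concavity of $\log\det$, and Itô's formula with $\mathbb E\psi(g)=0$, give respectively

$$\mathbb E\log\det J_t(B_t)\ge h,\qquad \psi(B_1)=\int_0^1J_t(B_t)\,dB_t. \tag{6}$$

Take $t$ uniform on $(0,1)$ and independent of $B$, and put $P=J_t(B_t)^2$. By (6), $\mathbb E\operatorname{tr}P<\infty$ and $\mathbb E\log\det P\ge2h$. Consequently $\mathbb E\|\log P\|_F<\infty$.

A law with finite first moment on a complete, simply connected manifold of nonpositive curvature has a barycenter [18]. Let $RR^T$ be the barycenter of $P$. Its first-order condition is

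$$\mathbb EY=0,\qquad Y:=\log(R^{-1}PR^{-T}). \tag{7}$$

Taking traces gives $\log|\det R|\ge h$, which is the first assertion.

For the second assertion we may assume, by continuity, that $\Theta$ is invertible. The polar decomposition gives an orthogonal matrix $O_t(x,x')$, smooth in its arguments, with

$$\operatorname{tr}\big(J_t(x)\Theta J_t(x')O_t(x,x')\big)=\|J_t(x)\Theta J_t(x')\|_1 .$$

The equation $dB_t'=O_t(B_t,B_t')\,dB_t$, $B_0'=0$, has bounded, locally Lipschitz coefficients. It therefore has a solution on $[0,1)$. By Lévy's characterization, $B'$ is a standard Brownian motion, so it extends to $t=1$ and satisfies (6). Define $Y'$ from $B'$ as in (7). Its law is that of $Y$, whatever $\Theta$ is.

Both $\psi(B_1)$ and $\psi(B_1')$ lie in $K$. Itô's isometry and the orthogonal invariance of the nuclear norm give

$$\max_{u,v\in K}u^T\Theta v\ge\mathbb E\,\psi(B_1)^T\Theta\psi(B_1')=\mathbb E\|J_t(B_t)\Theta J_t(B_t')\|_1=\mathbb E\|e^{Y/2}R^T\Theta Re^{Y'/2}\|_1 .$$

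By Lemma 3, the last expression is at least $\|R^T\Theta R\|_1\,\mathbb Ee^{\langle G,Y+Y'\rangle/2}$ for a deterministic matrix $G$. Jensen's inequality and (7) show that this expectation is at least one. □

**Remark 2** Lemma 5 is an inequality of Blaschke–Santaló type. The martingale in (6) is the Bass martingale, or stretched Brownian motion [19]. Couplings of martingale embeddings were used in [20] to prove the transport form of the classical Blaschke–Santaló inequality. Gaussian extremality for a single general quadratic form was studied in [21]. The barycenter (7) is what allows all forms to be treated simultaneously here.

We can now state the main result.

**Theorem 1** *Let Assumption 1 hold, and let $\Phi$ be the output of Algorithm 1. Let $\beta\ge1$, and let $K\ni z_0$ be any convex set such that*

$$\beta\,\mathcal F_j[z_0]\preceq\mathcal F_j[z]\preceq0\qquad\forall z\in K,\ \forall j. \tag{8}$$

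*Then, with an absolute constant $c>0$,*

$$\operatorname{vol}(\mathcal D_\Phi(z_0))^{1/n}\ \ge\ \frac{c}{\beta\,p^{1/4}\sqrt{\log(2mp)}}\ \operatorname{vol}(K)^{1/n}.$$

PROOF. We may assume that $K$ is closed and has positive volume. Put $K_0=(K-K)/2$. The Brunn–Minkowski inequality gives $\operatorname{vol}K_0\ge\operatorname{vol}K$.

Fix a block and drop its index. For $u,v\in K$,

$$\mathcal Q\Big[\frac{u-v}2\Big]=\frac{\mathcal F[u]+\mathcal F[v]}2-\mathcal F\Big[\frac{u+v}2\Big],\qquad \mathcal L[u]=4(\mathcal F[u/2]+I)-(\mathcal F[u]+I).$$

By (8), $\|\mathcal Q\|\le\beta$ and $\|\mathcal L\|\le5\beta$ on $K_0$. The symmetric bilinear mapping associated with $\mathcal Q$ therefore satisfies $\|\mathcal Q[u,v]\|\le2\beta$ on $K_0\times K_0$.

Apply Lemma 5 to $K_0$, and let $r_1,\dots,r_n$ be the columns of $R$. For unit $a\in\mathbb R^p$, the lemma gives

$$\|\Delta^{(R)}(a,a)\|_1\le2\beta,\qquad \|N^{(R)}(a,a)\|_1\le25\beta^2 .$$

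It also gives $\sum_i\omega(r_i)\le\max_{K_0}\omega$ for every nonnegative quadratic form $\omega$. We use this twice.

First take $\omega(u)=\|\mathcal Q[u,v]a\|^2$. This shows that $\sum_i\mathcal Q[r_i,v]^2\preceq4\beta^2I$ for $v\in K_0$. Next take $\omega(v)=\|\sum_i\mathcal Q[r_i,v]\xi_i\|^2$, where $\xi_i\in\mathbb R^p$ and $\sum_i\|\xi_i\|^2=1$. By the first bound, $\omega\le4\beta^2$ on $K_0$. Hence

$$\sum_k\Big\|\sum_i\mathcal Q[r_i,r_k]\xi_i\Big\|^2\le4\beta^2,$$

which says that $\|\Delta^{(R)}\|\le2\beta$.

The same $R$ serves all blocks, so $\mu(R)\le25\beta^2$. Normalizing its determinant and using Proposition 1, we obtain

$$\bar\mu\le e\mu^*\le C\beta^2\operatorname{vol}(K)^{-2/n}. \tag{9}$$

Now let $\bar R$ and $M_j$ be the matrices selected by the algorithm. By Lemma 4,

$$\max(\|M_j\|,\|\operatorname{ptr}M_j\|)\le\bar y:=28\sqrt p\,\bar\mu,\qquad \Big\|\sum_i\mathcal L_j[\bar Re_i]^2\Big\|\le\bar\mu .$$

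For symmetric $A_i$ and integers $q\ge1$, the Gaussian moment inequality [22] gives

$$\mathbb E\operatorname{tr}\Big(\sum_ig_iA_i\Big)^{2q}\le(2q)^q\operatorname{tr}\Big(\sum_iA_i^2\Big)^q .$$

Apply it to $\mathcal L_j[\bar Re_i]$, and to the symmetric dilations of $W_i=M_j^{1/2}(I\otimes e_i)$. Here $\sum_iW_i^TW_i=\operatorname{ptr}M_j$ and $\sum_iW_iW_i^T=M_j$. Both have norm at most $\bar y$ and trace at most $p\bar y$. Thus

$$\mathbb E\|\mathcal L_j[\bar Rg]\|^{2q}\le p(2q\bar\mu)^q,\qquad \mathbb E\|M_j[g]\|^q\le p(2q\bar y)^q .$$

Take $q=\lceil\log(4mp)\rceil$. By Markov's inequality, with probability at least $1/2$,

$$\|\mathcal L_j[\bar Rg]\|^2\le2eq\bar\mu\quad\text{and}\quad\|M_j[g]\|\le2eq\bar y\qquad\forall j .$$

On this event, $s\bar Rg\in\mathcal D_\Phi(z_0)$ for $s=c\,p^{-1/4}(q\bar\mu)^{-1/2}$. Since $\det\bar R=1$, the density of $s\bar Rg$ is at most $(2\pi s^2)^{-n/2}$. Therefore

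$$\operatorname{vol}\mathcal D_\Phi(z_0)\ge\tfrac12(2\pi s^2)^{n/2}\ge s^n .$$

Combining this with (9) proves the theorem. □

**Remark 3** Every convex feasible set containing $z_0$ satisfies (8) for some $\beta$. In two common cases, $\beta=4$ suffices.

- The constraints are BMIs in $z=(x,y)$, and the feasible set $K$ is invariant under the separate reflections of $x$ and $y$ about $z_0$. Examples are centered boxes, balls and products of symmetric bodies. Indeed, the four reflected values of $\mathcal F_j$ sum to $4\mathcal F_j[z_0]$.
- All constraints come in pairs $-I\preceq\mathcal P_j[z]\preceq I$, and $\|\mathcal P_j[z_0]\|\le1/2$. Then (8) holds on all of $\mathcal D$, so the theorem covers every convex feasible set containing $z_0$.

In general, some restriction such as (8) is necessary.

**Proposition 2** *Unless P = NP, no polynomial-time algorithm returns, for all rational instances satisfying Assumption 1 with $p=1$, an LMI subset of $\mathcal D$ whose volume radius is at least $2^{-n}$ times that of every convex $K$ with $z_0\in K\subseteq\mathcal D$.*

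PROOF. Given a list of triples, it is NP-complete to decide whether some sign vector $\sigma$ satisfies $\sigma_i+\sigma_j+\sigma_k=-1$ on every triple (one-in-three satisfiability [23]). In the variables $z=(t,x)$, with $z_0=0$, impose

$$\pm(x_i^2-t^2)-\frac{t^2}{100}\le1,\qquad (x_i+x_j+x_k+t)^2-\frac{t^2}{100}\le1,\qquad t^2\le b^2 .$$

If a feasible point has $|t|\ge10$, the signs of $x_i/t$ solve the instance. For an unsatisfiable instance, it follows that $\mathcal D\subset[-11,11]^n$.

If $\sigma$ is a solution, the left sides of the first two families are negative on a cube about $(1,\sigma)$ of fixed half-width $\delta\in(0,1)$. The convex hull of $0$ and $b/2$ times this cube is feasible, and has volume radius at least $\delta b$.

Take $b=\lceil23\cdot2^n/\delta\rceil$. In the satisfiable case, the returned set then has volume at least one outside $[-11,11]^n$. The ellipsoid method, applied to its intersections with the $2n$ half-spaces outside this cube, distinguishes the two cases. □

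## 5 Convergence analysis

Consider the iteration that moves from $z$ to a minimizer of $f$ over $\mathcal D_\Phi(z)$, with $\Phi$ held fixed. In this section, $\mathcal F$, $\mathcal Q$ and $\Phi$ denote the block diagonal mappings formed from all the constraints.

Let $f$ be twice continuously differentiable. Let $z^*$ be a KKT point with strictly complementary multipliers $\Lambda_j$, and put $f^*=f(z^*)$. After constant congruences,

$$\mathcal F_j[z^*]=\operatorname{diag}(0,-I),\qquad \Lambda_j=\operatorname{diag}(I_{r_j},0).$$

Subscripts $1$ and $2$ refer to the active and inactive indices. Near $z^*$, feasibility is equivalent to

$$\mathcal G[z]:=\mathcal F_{11}-\mathcal F_{12}\mathcal F_{22}^{-1}\mathcal F_{21}\preceq0 .$$

Define

$$H_0(d)=\tfrac12d^T\nabla^2f(z^*)d+\|D\mathcal F_{12}[z^*][d]\|_F^2\ge0,\qquad H(d)=H_0(d)+\operatorname{tr}\mathcal Q_{11}[d].$$

**Assumption 2** *$D\mathcal G[z^*]$ maps onto $\bigoplus_j\mathbb S^{r_j}$, and $H$ is positive definite on $\mathcal T=\ker D\mathcal G[z^*]$. Moreover, $\mathcal T\ne\{0\}$ and $r:=\max_jr_j\ge1$.*

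The first two conditions are the usual nondegeneracy and second-order sufficient conditions [24]. The gradient of $f+\operatorname{tr}\mathcal G$ vanishes at $z^*$, so

$$f(z)-f^*=H(z-z^*)-\operatorname{tr}\mathcal G[z]+o(\|z-z^*\|^2). \tag{10}$$

Also $\operatorname{dist}(z-z^*,\mathcal T)=O(\|\mathcal G[z]\|+\|z-z^*\|^2)$. It follows that, for feasible $z$ near $z^*$,

$$\|z-z^*\|^2+\|\mathcal G[z]\|=O(f(z)-f^*). \tag{11}$$

**Definition 2** The *rate constant* of $\Phi$ is

$$\kappa(\Phi)=\limsup_{z\to z^*,\ z\in\mathcal D\setminus\{z^*\}}\ \frac{f(z)-f^*}{f(z)-\min_{\mathcal D_\Phi(z)}f}\ \in[1,\infty].$$

Thus $1-1/\kappa(\Phi)$ is the worst-case contraction of the optimality gap in one iteration. To see that the minimum exists, note that $\{z'\in\mathcal D_\Phi(z):f(z')\le f(z)\}$ is closed and connected and contains $z$. By (11), it lies within $O(\sqrt{f(z)-f^*})$ of $z^*$.

**Lemma 6** *Let Assumption 2 hold.*

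1. *If $\kappa=\kappa(\Phi)<\infty$, there is a closed convex set $\mathcal K$ of pairs $(d,Z)$ with $d\in\mathcal T$ and $Z\succeq\mathcal Q_{11}[d]$, such that every $d\in\mathcal T$ belongs to a pair with $H_0(d)+\operatorname{tr}Z\le\kappa H(d)$.*
2. *If $\Phi$ is homogeneous quadratic, then*

$$\kappa(\Phi)=\max_{0\ne d\in\mathcal T}\frac{H_0(d)+\operatorname{tr}\Phi_{11}[d]}{H(d)}. \tag{12}$$

PROOF. (1) The convex sets $\{(d,Z):Z\succeq t^{-2}\Phi_{11}[td]\}$, with $Z$ block diagonal, contain the origin. They converge in the Painlevé–Kuratowski sense along some sequence $t\downarrow0$. Let $\mathcal K$ be the part of the limit with $d\in\mathcal T$.

Fix $0\ne w\in\mathcal T$. By nondegeneracy, there are points $z_t=z^*+tw+O(t^2)$ with $\mathcal G[z_t]=0$. By (10), $f(z_t)-f^*=t^2H(w)+o(t^2)$. Let $z_t^+=z_t+td_t$ be a next iterate. By (11), $d_t$ is bounded and $\mathcal G[z_t^+]=O(t^2)$.

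The matrix $P_t=(\Phi-\mathcal Q)[td_t]$ is positive semidefinite, tends to zero, and satisfies $\mathcal F[z_t^+]+P_t\preceq0$. Apply the congruence by

$$E=\begin{bmatrix}I\\-\mathcal F_{22}^{-1}\mathcal F_{21}\end{bmatrix}_{z=z_t^+}=\begin{bmatrix}I\\O(t)\end{bmatrix}.$$

This gives $\|P_t^{1/2}E\|_F^2\le-\operatorname{tr}\mathcal G[z_t^+]$. Since $P_t\to0$, we obtain $\operatorname{tr}(P_t)_{11}\le-\operatorname{tr}\mathcal G[z_t^+]+o(t^2)$.

A subsequence of $(d_t,t^{-2}\Phi_{11}[td_t])$ therefore converges to some $(d,Z)\in\mathcal K$. By (10) and Definition 2,

$$H(w+d)+\operatorname{tr}(Z-\mathcal Q_{11}[d])\le(1-1/\kappa)H(w).$$

Let $b(d)=H_0(d)+\min\{\operatorname{tr}Z:(d,Z)\in\mathcal K\}$, with $\min\emptyset=\infty$. This function is proper and convex. It is closed, and finite minima are attained, because $Z\succeq\mathcal Q_{11}[d]$. We have shown that

$$\inf_{d\in\mathcal T}\{2H(w,d)+b(d)\}\le-H(w)/\kappa\qquad\forall w\in\mathcal T,$$

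where $H(\cdot,\cdot)$ is the inner product defined by $H$. The Fenchel–Moreau theorem now gives

$$b(d)\le\sup_w\{-2H(w,d)-H(w)/\kappa\}=\kappa H(d).$$

(2) Let $\kappa_0\ge1$ be the maximum in (12). For quadratic $\Phi$, the set constructed above is $\{(d,Z):d\in\mathcal T,\ Z\succeq\Phi_{11}[d]\}$. Hence $\kappa_0\le\kappa(\Phi)$.

Conversely, let feasible points $z$ tend to $z^*$. Put $t^2=f(z)-f^*$ and $w=(z-z^*)/t$. By (10) and (11), $w$ is bounded, its distance to $\mathcal T$ is $O(t)$, and $H(w)\le1+o(1)$.

The Schur complement of $\mathcal F[z+d]+(\Phi-\mathcal Q)[d]$ is smooth in $(z,d)$. For $d=O(t)$ it equals $\mathcal G[z+d]+(\Phi-\mathcal Q)_{11}[d]+o(t^2)$. At $d=-tw/\kappa_0$ it is $O(t^2)$. By nondegeneracy, it vanishes at some $d=-tw/\kappa_0+O(t^2)$. This step is feasible for the subproblem, and (10) gives

$$\frac{f(z+d)-f^*}{t^2}\le\Big[\Big(1-\frac1{\kappa_0}\Big)^2+\frac{\kappa_0-1}{\kappa_0^2}\Big]H(w)+o(1)\le1-\frac1{\kappa_0}+o(1).\qquad\square$$

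**Theorem 2** *Let $f$ be twice continuously differentiable, and let $z^*$ be a strictly complementary KKT point satisfying Assumption 2. There are Young majorants $\Phi^{\mathrm Y}=(\Phi^{\mathrm Y}_j)$ such that*

$$\kappa(\Phi^{\mathrm Y})\le2\sqrt{3r}\;\kappa(\Phi)$$

*for every choice of majorants $\Phi$, including nonsmooth and nonquadratic ones.*

PROOF. Let $\kappa=\kappa(\Phi)<\infty$, and take $\mathcal K$ from Lemma 6. For $d\in\mathcal T$, let $Z(d)$ be the matrix of least Frobenius norm with $(d,Z)\in\mathcal K$ and $H_0(d)+\operatorname{tr}Z\le\kappa H(d)$. It is measurable and $O(\|d\|^2)$.

Let $g$ be a centered Gaussian vector on $\mathcal T$ with covariance $\rho\succ0$ and $\mathbb EH(g)=1$. Choose coordinates in which $\rho=I$. Let $\Delta_j$ now denote the canonical Gram matrix of $(\mathcal Q_j)_{11}$ on $\mathcal T$, and put $\bar Z_j=\mathbb EZ_j(g)$.

Fix $v\in\mathbb R^{r_j}$, and let $\Pi$ project onto the positive eigenspace of $\Delta_j(v,v)$. Since $\mathcal K$ is closed and convex, conditioning on $\Pi g$ gives

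$$\big(\Pi g,\ \mathbb E[Z(g)\mid\Pi g]\big)\in\mathcal K .$$

Hence $v^T\bar Z_jv\ge\operatorname{tr}(\Pi\Delta_j(v,v))$. Equivalently,

$$\|\Delta_j(v,v)\|_1\le v^TW_jv,\qquad W_j=2\bar Z_j-\operatorname{ptr}\Delta_j .$$

Put $h_0=\mathbb EH_0(g)\ge0$. We have $\sum_j\operatorname{tr}\bar Z_j\le\kappa-h_0$ and $\sum_j\operatorname{tr}\Delta_j=1-h_0$. Thus $\sum_j\operatorname{tr}W_j\le2\kappa-1-h_0$. Take $T_j$ from Lemma 4(1) and put $M_j=|T_j|$. Then

$$\mathbb E\Big[H_0(g)+\sum_j\operatorname{tr}M_j[g]\Big]\le h_0+\sqrt{3r}\,(2\kappa-1-h_0)\le\sqrt{3r}\,(2\kappa-1). \tag{13}$$

In fixed coordinates, the left side is affine in $\rho$ and in $(M_j)$ separately. Its infimum over the pairs $(T_j,M_j)$ of Lemma 1 is concave in $\rho$, so the bound on this infimum extends to singular covariances. The normalized covariances form a compact convex set. By the minimax theorem,

$$\inf_{(T_j,M_j)}\ \max_{0\ne d\in\mathcal T}\frac{H_0(d)+\sum_j\operatorname{tr}M_j[d]}{H(d)}\le\sqrt{3r}\,\big(2\inf_\Phi\kappa(\Phi)-1\big). \tag{14}$$

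These pairs are defined on $\mathbb R^{r_j}\otimes\mathcal T$, and must be extended to $\mathbb R^p\otimes\mathbb R^n$. Extend $T_j-\Delta_j$ by zero and add it to the canonical Gram matrix of $\mathcal Q_j$. The result $\tilde T_j$ is a Gram matrix of $\mathcal Q_j$ that restricts to $T_j$. For every $\epsilon>0$ and sufficiently large $s$,

$$(M_j+\epsilon I)\oplus sI\succeq\pm\tilde T_j .$$

By Lemma 1 and (12), Young majorants thus have rate constants arbitrarily close to the left side of (14). That value is strictly less than $2\sqrt{3r}\inf_\Phi\kappa(\Phi)$. □

**Remark 4** By Lemma 1 and (12), optimizing the rate constant over Young majorants is an SDP. Its data are taken at $z^*$, so Theorem 2 compares the best members of two classes and is not itself an update rule. It does not cover methods whose scaling keeps changing, such as the adaptive iteration of [1]. Eigenvalue formulas of the type (12) are familiar for smooth sequential convex methods [10].

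## 6 Example

One random construction shows that both exponents are optimal. The lower bounds hold for every decomposition

$$\mathcal Q[d]=M_+[d]-M_-[d],\qquad M_\pm\succeq0. \tag{15}$$

Linearizing the concave term at a point $w$ replaces $\mathcal F[d]$ by $\mathcal F[d]+M_-[d-w]$. The associated majorant is $M_+[\cdot]$. Young majorants are the case $M_+=M$, $M_-=M-T$.

Let $n=p=2q$ with $q\ge2$, and write $d=(x,y)\in\mathbb R^q\times\mathbb R^q$. Take independent Haar-distributed orthogonal $q\times q$ matrices $O_{ab}$, $1\le a,b\le q$, and define the bilinear mapping

$$\mathcal Q[d]=\begin{bmatrix}0&\mathcal C\\\mathcal C^T&0\end{bmatrix},\qquad \mathcal C_{ab}=x^TO_{ab}y .$$

Then $\operatorname{tr}\mathcal Q[d]=0$. The canonical Gram matrix $\Delta$ has $2q^2$ nonzero blocks, each equal to one half of a symmetric orthogonal matrix.

By concentration on the orthogonal group [25], for fixed $Z_{ab}$ the sum $\sum_{a,b}\langle O_{ab},Z_{ab}\rangle$ is centered and subgaussian, with variance proxy $C\sum_{a,b}\|Z_{ab}\|_F^2/q$. For unit vectors, both $u^T\mathcal Cv$ and $\xi^T\Delta\xi$ have this form, with proxy $C/q$. Take union bounds over nets of size $e^{Cq}$ for $(u,v,x,y)$ and of size $e^{Cq^2}$ for $\xi$. They show that some realization satisfies

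$$\|\mathcal Q[d]\|\le C_1\|d\|^2\quad\forall d,\qquad \|\Delta\|\le C_1\sqrt p, \tag{16}$$

with an absolute constant $C_1\ge1$. Fix such a realization.

**Proposition 3** *For this $\mathcal Q$, the following statements hold.*

1. *Consider the constraints $\mathcal Q[d]\preceq I$ and $\|d\|^2\le1$, with $z_0=0$. There is a convex set $K\ni0$ satisfying (8) with $\beta=2$, such that every inner approximation obtained from (15), linearized at any point, has volume radius at most $Cp^{-1/4}\operatorname{vol}(K)^{1/n}$.*
2. *The problem $\min\{\|d\|^2+\operatorname{tr}Y:\mathcal Q[d]\preceq Y\}$ satisfies the hypotheses of Theorem 2 at the origin, with $r=p$. It has a majorant with $\kappa\le Cp$, whereas every majorant obtained from a decomposition of the form (15) has $\kappa\ge cp^{3/2}$.*

PROOF. Since $\mathcal Q$ is traceless, $\operatorname{tr}M_+[d]=\operatorname{tr}M_-[d]=d^T\Xi d$ for some $\Xi\succeq0$. Put $T=M_+-M_-$, and let $P\succ0$ have determinant one. The matrix $\Delta^{(P)}$ has symmetric blocks, so $\langle T,\Delta^{(P)}\rangle=\langle\Delta,\Delta^{(P)}\rangle$. Therefore

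$$2\langle\Xi,P^2\rangle\ge\|T^{(P)}\|_1\ge\frac{\langle T^{(P)},\Delta\rangle}{\|\Delta\|}=\frac1{\|\Delta\|}\sum_{a,b}\|P^{1/2}\Delta_{ab}P^{1/2}\|_F^2 .$$

By the arithmetic–geometric mean inequality, each nonzero summand is at least $n/4$. By (16), the right side is at least $cp^{5/2}$. The infimum of $\langle\Xi,P^2\rangle$ over such $P$ is $n(\det\Xi)^{1/n}$. Hence

$$(\det\Xi)^{1/n}\ge cp^{3/2}. \tag{17}$$

(1) By (16), the ball $K$ of radius $C_1^{-1/2}$ satisfies (8) with $\beta=2$. Taking the trace in $-I+\mathcal Q[d]+M_-[d-w]\preceq0$ gives $(d-w)^T\Xi(d-w)\le p$. By (17), the geometric mean of the semi-axes of this ellipsoid is at most $Cp^{-1/4}$.

(2) The multiplier is $I$, the subspace $\mathcal T$ is $\{Y=0\}$, and $H=H_0=\|d\|^2$. By (12) and (16), the majorant $C_1\|d\|^2I$ has $\kappa=1+C_1p$. Any decomposition in the variables $(d,Y)$ restricts on $\mathcal T$ to one of the form (15). Its rate constant is $1+\lambda_{\max}(\Xi)$, which is at least $cp^{3/2}$ by (17). □

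**Remark 5** The construction was suggested by the result of Aubrun and Lancien [26] that separable quantum measurements are typically weaker than measurements with positive partial transpose, by a factor of the square root of the local dimension. Convex quadratic majorants and sums of squares play the corresponding roles here.

## 7 Conclusion

With a well-chosen factorization and scaling, Young's inequality has a loss that does not grow with the number of decision variables. Against convex sets through a given strictly feasible point on which the slack grows by a bounded factor, the worst-case loss in volume radius is of order $p^{1/4}$, up to a factor $\sqrt{\log(2mp)}$. An LMI with this guarantee is found by polynomially many SDPs. Against fixed convex majorants near a regular solution, the worst-case loss in progress per iteration is of order $\sqrt r$. Whether the logarithmic factor is needed remains open.
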